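# A Cube-Root Law for Differentiating Nonsmooth Distributionally Robust Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust training, including its class-wise form for long-tailed recognition, obtains the gradient of a robust loss from the examples produced by an inner maximization. For smooth losses, one inner solve gives this gradient. We determine the cost when the loss is only Lipschitz and the inner problem remains strongly concave. With $d$ model parameters, estimating the Gaussian-smoothed gradient at fixed resolution and accuracy costs as much as $d^{1/3}$ inner solves, up to a logarithmic factor. The lower bound holds for every randomized algorithm with exact values and gradients. The matching algorithm averages gradients over a short, adaptively chosen sequence of examples. We also show that finding a Goldstein stationary point of the robust objective takes between $d^{2/3}/\log d$ and $d^{3/4}$ queries. Thus robust training without smoothness has no dimension-free guarantee, although its query cost is sublinear in the number of parameters.

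## 1 Introduction

In long-tailed recognition, a tail class has too few instances for its empirical distribution to be reliable. Li et al. (2024) address this problem with Distributionally Robust Augmentation (DRA), which minimizes a Wasserstein robust risk with one multiplier per class. DRA builds on WRM (Sinha et al., 2017). Both methods run gradient ascent on the input and back-propagate through the resulting examples. WRM uses the last example, while DRA averages over a sequence of them. Li et al. observe that the sequence helps particularly for small multipliers and for nonsmooth transport costs.

The convergence analyses of both methods assume a smooth loss. By the envelope theorem (Danskin, 1966), the gradient at a nearly optimal example is then nearly the gradient of the robust loss. Without smoothness this fails. For $0<\theta<1$, the maximum over $z$ of $\min\{z,\theta\}-z^2/2$ has derivative $1-\theta$. Yet the partial derivative in $\theta$, wherever it exists, is $0$ or $1$. No single example gives the right answer, although a suitable average does.

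This raises the question behind the design of DRA: **how much inner computation is needed to recover the gradient of a nonsmooth robust loss?** Finite differences need about $d$ inner solves for $d$ parameters. If some weighting of the inner trajectory always worked, one solve would be enough. We show that the answer is $d^{1/3}$.

Our main contributions are as follows:

- We prove that every algorithm needs the equivalent of $\Omega(d^{1/3}/\log d)$ inner solves to estimate the smoothed gradient (Theorem 2). This covers every way of selecting or weighting examples.
- We give an estimator whose cost is that of $O(d^{1/3})$ inner solves (Theorem 6). Its cost does not depend on the input dimension or on the size of the training set.
- We show that reaching a Goldstein stationary point requires $\Omega(d^{2/3}/\log d)$ queries (Theorem 3) and is possible with $O(d^{3/4})$ queries (Theorem 7). We do not close the gap between these two exponents.

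## 2 Related Works

### 2.1 Robust training and the envelope theorem

Madry et al. (2018) and Sinha et al. (2017) justify training on worst-case examples by differentiating at an inner maximizer. Liu et al. (2025) point out that an accurate inner value need not give an accurate outer gradient. They and Le (2025) study entropic smoothing of the maximum.

For nonsmooth definable losses, Pauwels (2021) establishes an envelope formula in the conservative calculus of Bolte & Pauwels (2021), and shows that it can fail without definability. These convergence results are qualitative. They assume access to an exact maximizer and to a subgradient with vanishing inner component.

### 2.2 Complexity of min-max optimization

Matching bounds are now available for smooth nonconvex-concave problems (Wu et al., 2026; Pan et al., 2026). Dimension-free rates also hold for nonsmooth losses that are weakly convex in the parameters (Lin et al., 2025). The closest work to our setting is Shi & Luo (2026), who remove weak convexity using gradient-free methods with dimension-dependent cost.

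### 2.3 Nonsmooth nonconvex minimization

Zhang et al. (2020) obtained dimension-free guarantees for the stationarity notion of Goldstein (1977). Cutkosky et al. (2023) attained the optimal stochastic rate. Both need gradients of the objective itself. Gaussian smoothing allows function values to be used instead (Nesterov & Spokoiny, 2017), and $O(d)$ values suffice (Kornowski & Shamir, 2024). For a robust objective, each value requires an inner solve.

To our knowledge, no earlier bound for our problem class is both sublinear in $d$ and independent of the inner dimension.

## 3 The Cost of Nonsmoothness in Robust Training

### 3.1 Problem setup

Let $\{(x_i,y_i)\}$ be a training set with $L$ classes, of sizes $N_1,\dots,N_L$. Draw the index $i$ with probability $1/(LN_{y_i})$. For parameters $\theta\in\mathbb R^d$ and a compact convex input set $Z\subset\mathbb R^m$, the DRA objective is

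$$
F(\theta)=\mathbb E_i\,\Phi_i(\theta),\qquad \Phi_i(\theta)=\max_{z\in Z}H_i(\theta,z),\qquad H_i(\theta,z)=l_\theta(z,y_i)-\lambda_{y_i}\|z-x_i\|^2 .
$$

We keep the strong concavity used by WRM and DRA and drop smoothness.

**Assumption 1.** Each $H_i$ is $G$-Lipschitz in each argument, and each $H_i(\theta,\cdot)$ is $\mu$-strongly concave.

A *query* $(i,\theta,z)$ returns the value $H_i(\theta,z)$, a supergradient in $z$, and a vector $u$. Both vectors have norm at most $G$. For each $z$, we require $u=\nabla_\theta H_i(\theta,z)$ for almost every $\theta$. A problem includes its oracle. Algorithms may be randomized and adaptive, and only queries are counted.

Since $F$ need not be differentiable, we measure its gradient at a resolution $\sigma$. For any function $f$, write

$$f_\sigma(\theta)=\mathbb E f(\theta+\sigma\xi),\qquad \xi\sim N(0,I_d).$$

The first task is to estimate $\nabla F_\sigma(\theta)$. For constant $G$, solving one high-dimensional inner problem to accuracy $\sigma$ costs $\Theta(1/(\mu\sigma))$ queries (Nemirovski & Yudin, 1983). This is the unit that we call one *inner solve*.

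The second task is to make $\operatorname{dist}(0,\partial_\delta F(\theta))$ small. The Goldstein subdifferential $\partial_\delta F(\theta)$ is the convex hull of the Clarke subgradients within distance $\delta$ of $\theta$.

### 3.2 Lower bounds

In the next two theorems, $c>0$ is an absolute constant and $d$ is sufficiently large. The hard problems have one training instance, $G=20$, and $Z$ the unit ball of $\mathbb R^{d^8}$.

**Theorem 2.** *Let $20\sigma\le\mu\le1$ and $\mu\sigma\ge d^{-1/3}$. For every algorithm making at most*

$$\frac{c\,d^{1/3}}{\mu\sigma\log d}$$

*queries, there is a problem satisfying Assumption 1 on which its output $g$ has $\|g-\nabla F_\sigma(0)\|\ge0.4$ with probability at least $0.9$.*

**Theorem 3.** *For every algorithm making at most $c\,d^{2/3}/\log d$ queries, there is a problem satisfying Assumption 1, with $\mu=1$ and $F(0)-\inf F\le3$, on which its output $\theta$ has*

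$$\operatorname{dist}(0,\partial_{1/100}F(\theta))\ge\tfrac12$$

*with probability at least $0.9$.*

The proofs are in Appendix A.4.

### 3.3 Analysis of the hard problems

**The inner loop can hide the gradient it is meant to find.** Near the origin, the hard robust loss is a smooth increasing function of $\langle v,\theta\rangle$ for an unknown $v$. The supergradients that let the algorithm improve its example also contain auxiliary directions, which we call tags. A nearly optimal example built from $T$ queries must put weight $\Omega(1/(\mu T))$ on some tag. The loss responds with a shallow flat region around the parameters where that tag was obtained. The parameter gradient observed there contains no component along $v$.

**Leaving the flat region requires partial knowledge of the gradient.** Function values from $k$ inner solves give a direction whose correlation with $v$ is about $\sqrt{k/d}$. An example stays nearly optimal only within distance about $\sigma$. The algorithm can therefore move about $\sigma\sqrt{k/d}$ along $v$ while using that example. To leave the flat region it needs

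$$\sigma\sqrt{k/d}\gtrsim\frac1{\mu T},\qquad\text{while}\qquad k\lesssim\mu\sigma T .$$

Together these give $T\gtrsim d^{1/3}/(\mu\sigma)$. The next section turns the same balance into an algorithm for all losses.

## 4 Optimal Gradient Estimation for the Robust Loss

We now take $G=1$, which is a rescaling, and $\mu,\sigma\le1$. The letter $C$ denotes absolute constants.

### 4.1 Stepping along an unknown gradient

With $k\ll d$ function values we cannot learn a gradient. We can, however, sample approximately from a Gaussian whose mean has moved along it.

**Lemma 4.** *Let $0<\alpha\le1/2$, and let $f$ be a random 2-Lipschitz function. Suppose we can draw $f$ and evaluate it at any point with mean absolute error at most $4\alpha^3\sigma$. For each $x$ there is a deterministic vector $h$ with*

$$\|h-\mathbb E\nabla f_\sigma(x)\|\le C\alpha$$

*and the following property. For any $k\ge1$ and $t\in[0,1]$, we can use $2k$ evaluations to sample a vector $W$ with mean $-t\alpha\sqrt k\,h$ and total variance at most $d$. Moreover, $W$ can be coupled with $\zeta\sim N(0,I_d)$ so that*

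$$\mathbb E\|W-(\zeta-t\alpha\sqrt k\,h)\|\le2. \tag{1}$$

The vector $W$ is a normalized sum of Gaussian directions whose signs are biased by finite differences. Its displacement grows like $\sqrt k$, while the error in (1) depends on neither $k$ nor $d$. The proof is in Appendix A.1.

### 4.2 Learning with a sequence of examples

For a second, much smaller scale $\tau$, define

$$H_i^\tau(\theta,z)=\mathbb E H_i(\theta+\tau\xi,z),\qquad \Psi_i(\theta)=\max_{z\in Z}H_i^\tau(\theta,z).$$

Each $\Psi_i$ is 1-Lipschitz, and $|\Psi_i-\Phi_i|\le\tau\sqrt d$. An inner loop that perturbs the parameters afresh at each step computes both its value and a nearly optimal example (Lemma 10).

**Algorithm 1.** The inputs are a possibly random base point $\Theta$ and parameters $\sigma,\tau,k,\alpha$. Set $g_0=0$ and $\ell=\alpha^2\tau\sqrt k$. For $n=1,\dots,\lceil1/\alpha\rceil$:

1. Draw $t$ uniformly from $[0,1]$. Obtain $W$ from Lemma 4 at $x=0$ for $f(x)=\Psi_i(\Theta+x)-\langle g_{n-1},x\rangle$. Each draw of $f$ uses a fresh pair $(i,\Theta)$.
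2. Independently draw $i$ and $\theta=\Theta+\sigma\xi$. Maximize $H_i^\tau(\theta,\cdot)$ to expected accuracy $\alpha\ell$, obtaining an example $z_n$.
3. With a fresh standard Gaussian $\xi'$, query the parameter gradient $u_n$ of $H_i$ at $\big(\theta+\tau(\sqrt{1-\alpha^2}\,\xi'+\alpha W),\,z_n\big)$.
4. Set $g_n=(u_1+\dots+u_n)/n$.

Return the final average $g$.

**Proposition 5.** *Let $\bar\Psi(x)=\mathbb E\Psi_i(\Theta+x+\sigma\xi)$. If $\alpha\le1/2$, $\tau\le\alpha^3\sigma$ and $\tau\sqrt k\le\sigma$, then Algorithm 1 returns $g$ with $\|g\|\le1$ and $\mathbb E\|g-\nabla\bar\Psi(0)\|^2\le C\alpha$. It makes at most*

$$\frac{C}{\mu\alpha^4}\Big(\frac k\sigma+\frac1{\tau\sqrt k}\Big) \tag{2}$$

*queries.*

Taking $\tau$ of order $\sigma/\sqrt d$ and $k$ of order $d^{1/3}$ balances the two terms.

**Theorem 6.** *Under Assumption 1, for every $\theta$ and $\epsilon\in(0,1)$, Algorithm 1 can return $g$ with $\mathbb E\|g-\nabla F_\sigma(\theta)\|^2\le\epsilon^2$ using*

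$$\operatorname{poly}(1/\epsilon)\,\frac{d^{1/3}}{\mu\sigma}$$

*queries.*

At fixed accuracy, this matches Theorem 2 up to $\log d$. The proofs are in Appendix A.2.

Goldstein stationarity requires $\sigma$ of order $\delta/\sqrt d$, so direct use of Theorem 6 would cost $d^{5/6}$. We improve on this by taking a larger $\tau$, and then moving to a nearby point where the approximation error $\Phi_i-\Psi_i$ has a small averaged gradient.

**Theorem 7.** *Under Assumption 1, let $F(\theta_0)-\inf F\le\Delta$ and $\delta,\epsilon\in(0,1)$. There is an algorithm that returns $\theta$ with $\mathbb E\operatorname{dist}(0,\partial_\delta F(\theta))\le\epsilon$ using*

$$\operatorname{poly}(1/\delta,1/\epsilon)\,(1+\Delta)\,\frac{d^{3/4}}{\mu}$$

*queries.*

The proof is in Appendix A.3.

### 4.3 Discussion with prior works

**Relation to DRA and WRM.** Like DRA, Algorithm 1 returns a plain average of gradients over a sequence of examples, whose length is independent of $d$. Its examples are chosen differently: each query is directed by the current error of the average. Theorem 2 shows that no weighting of an inner trajectory of dimension-free length can achieve the same guarantee.

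**Relation to earlier techniques.** Biasing the sign of a symmetric variable underlies skew-symmetric distributions (Azzalini, 1985) and the Barker proposal (Livingstone & Zanella, 2022). Our averaging argument is that of Blackwell (1956). The decreasing smoothing scale in Lemma 11 follows the idea of the Föllmer drift (see Lehec, 2013). The outer loop of Theorem 7 is due to Cutkosky et al. (2023). Random embeddings that confine an algorithm to observed directions are standard in lower bounds (Nemirovski & Yudin, 1983; Carmon et al., 2020). The new ingredients are the use of (1) to obtain informative gradient queries, and the tagged construction that matches it.

## 5 Conclusion

Without smoothness, differentiating a robust loss costs about $d^{1/3}$ times as much as evaluating it, and robust training has a query cost polynomial but sublinear in $d$.

Several questions remain. The exponent for Goldstein stationarity lies in $[2/3,3/4]$. Our gradient lower bound is tight only for $\mu\sigma\ge d^{-1/3}$, and it uses an input dimension polynomially larger than $d$. The upper bounds retain concavity of the inner problem, which general ReLU networks do not satisfy. Their dependence on $\epsilon$ is not optimized, and we make no empirical claims.

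## A Proofs and Further Analysis

We use three standard results.

**Lemma 8 (Gaussian smoothing and concentration).** *If $f$ is $K$-Lipschitz, then $|f_\sigma-f|\le K\sigma\sqrt d$ and*

$$\nabla f_\sigma(x)=\mathbb E\nabla f(x+\sigma\xi)=\sigma^{-1}\mathbb E[f(x+\sigma\xi)\xi].$$

*This gradient is $(K/\sigma)$-Lipschitz. The variable $f(\xi)$ has variance at most $K^2$ and fourth central moment at most $CK^4$. For every scalar random variable $Y$, $\|\mathbb E[Y\xi]\|\le(\mathbb EY^2)^{1/2}$.*

**Lemma 9 (Talagrand, 1996).** *Every probability measure $P$ on $\mathbb R^d$ satisfies $W_2^2(P,N(0,I_d))\le2\,\mathrm{KL}(P\,\|\,N(0,I_d))$.*

**Lemma 10 (Inner loop).** *Let $G=1$, $\mu,\eta\le1$ and $\tau\ge0$. With $O(1/(\mu\eta))$ queries, one can find $z$ and $\widehat\Psi$ such that*

$$\mathbb E[\Psi_i(\theta)-H_i^\tau(\theta,z)]\le\eta,\qquad \mathbb E|\widehat\Psi-\Psi_i(\theta)|\le\eta+\tau .$$

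*For $\tau=0$, this evaluates $\Phi_i$.*

*Proof.* Supergradients at $(\theta+\tau\xi,z)$ are stochastic supergradients of $H_i^\tau(\theta,\cdot)$ with norm at most one. After $M$ steps, projected ascent with weighted averaging has expected gap at most $2/(\mu(M+1))$ (Lacoste-Julien et al., 2012). Take $\widehat\Psi=H_i(\theta+\tau\xi,z)$ with a fresh $\xi$, and apply the variance bound in Lemma 8. □

### A.1 Proof of Lemma 4

Draw $f$ and $\xi$, and put

$$Y_0=\frac{f(x+\sigma\xi)-f(x-\sigma\xi)}{2\sigma}.$$

Given $f$, this is an odd, 2-Lipschitz function of $\xi$. By Lemma 8, $\mathbb EY_0^4\le C$ and $\mathbb E[Y_0\xi]=\mathbb E\nabla f_\sigma(x)$.

Let $Y$ be the computed version of $Y_0$, so that $\mathbb E|Y-Y_0|\le4\alpha^3$. Write $[\cdot]$ for clipping to $[-1/\alpha,1/\alpha]$, and define $h=\mathbb E\big[[Y]\xi\big]$. We have

$$\mathbb E(Y_0-[Y_0])^2\le\alpha^2\,\mathbb EY_0^4,\qquad \mathbb E([Y]-[Y_0])^2\le\frac2\alpha\,\mathbb E|Y-Y_0|\le8\alpha^2 .$$

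The last inequality of Lemma 8 now gives the bound on $h$.

Draw a sign $s$ with conditional mean $-t\alpha[Y]$, and set $X=s\xi$. Then $\mathbb EX=-t\alpha h$ and $\mathbb E\|X\|^2=d$. For every measurable set $A$,

$$\mathbb P(X\in A)\le\mathbb P(\xi\in A)+\mathbb P(-\xi\in A)=2\,\mathbb P(\xi\in A).$$

The relative entropy of $X$ is therefore at most $\log2$. By Lemma 9, $X$ can be coupled with a standard Gaussian at mean squared distance at most $2\log2$.

Take $k$ independent coupled pairs $(X_j,\zeta_j)$, and set $W=k^{-1/2}\sum_jX_j$ and $\zeta=k^{-1/2}\sum_j\zeta_j$. The vectors $X_j-\zeta_j+t\alpha h$ are independent and centered. Hence

$$\mathbb E\|W-\zeta+t\alpha\sqrt k\,h\|^2\le2\log2 ,$$

which implies (1). The mean and variance of $W$ follow from those of $X$. □

### A.2 Proofs of Proposition 5 and Theorem 6

*Proof of Proposition 5.* Put $g^*=\nabla\bar\Psi(0)$. Condition on all rounds before round $n$, and let $e=g^*-g_{n-1}$. The vector $h$ of Lemma 4 is then deterministic, with $\|h-e\|\le C\alpha$ and $\|h\|\le C$.

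Fix $(i,\theta,z_n,t)$, and let $\tau'=\tau\sqrt{1-\alpha^2}$. Averaging $u_n$ over $\xi'$ gives $\nabla_\theta H_i^{\tau'}(\theta+\tau\alpha W,z_n)$. This gradient is $(1/\tau')$-Lipschitz. By (1), replacing $W$ with $\zeta-t\alpha\sqrt k\,h$ changes its expectation by at most $3\alpha$. Since $\tau'^2+\alpha^2\tau^2=\tau^2$,

$$\big\|\mathbb E[u_n\mid i,\theta,z_n,t]-\nabla_\theta H_i^\tau(\theta-t\ell h,z_n)\big\|\le3\alpha .$$

Take the inner product with $h$ and integrate over $t$. Then use the accuracy of $z_n$ at $\theta$, and the inequality $H_i^\tau\le\Psi_i$ at $\theta-\ell h$:

$$
\begin{aligned}
\langle\mathbb Eu_n,h\rangle
&\ge\frac1\ell\,\mathbb E\big[H_i^\tau(\theta,z_n)-H_i^\tau(\theta-\ell h,z_n)\big]-C\alpha\\
&\ge\frac{\bar\Psi(0)-\alpha\ell-\bar\Psi(-\ell h)}{\ell}-C\alpha\\
&\ge\langle g^*,h\rangle-C\alpha .
\end{aligned}
$$

The last step uses that $\nabla\bar\Psi$ is $(1/\sigma)$-Lipschitz and $\ell\le\alpha^2\sigma$. Replacing $h$ with $e$ gives

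$$\langle\mathbb Eu_n-g^*,e\rangle\ge-C\alpha. \tag{3}$$

Let $S_n=\sum_{j\le n}(u_j-g^*)$. Since $S_{n-1}=-(n-1)e$, inequality (3) implies

$$\mathbb E\|S_n\|^2\le\mathbb E\|S_{n-1}\|^2+C\alpha(n-1)+4 .$$

Thus $\mathbb E\|g_n-g^*\|^2\le C\alpha+4/n$, as required. Also $\|g_n\|\le1$, because $g_n$ is an average of oracle vectors.

Each round uses Lemma 10 at accuracy $\alpha^3\sigma$ for $2k$ evaluations, and once at accuracy $\alpha^3\tau\sqrt k$. Summing over the rounds gives (2). □

*Proof of Theorem 6.* Take $\Theta=\theta$, $\tau=\alpha^3\sigma/\sqrt d$ and $k=\lceil d^{1/3}\rceil$, with $\alpha$ a small constant times $\epsilon^2$. Since $|\Psi_i-\Phi_i|\le\alpha^3\sigma$, Lemma 8 gives $\|\nabla\bar\Psi(0)-\nabla F_\sigma(\theta)\|\le\alpha^3$. Apply Proposition 5. □

### A.3 Proof of Theorem 7

For a random base point $\Theta$, define the averaged approximation error

$$D_s(x)=\mathbb E(\Phi_i-\Psi_i)(\Theta+x+s\xi).$$

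It is 2-Lipschitz and bounded in absolute value by $r:=\tau\sqrt d$.

**Lemma 11.** *Suppose $\alpha\le1/2$, $\tau\le\alpha^3\sigma$ and $(r/\sigma)^2\ge\alpha^{-4}$. With $C(r/\sigma)^2/(\mu\sigma\alpha^7)$ queries, one can find $x$ and $s\in[\sigma,\sqrt2\sigma]$ such that*

$$\mathbb E\|\nabla D_s(x)\|^2\le C\alpha,\qquad \mathbb E\|x\|\le\sigma\sqrt d+Cr/\alpha .$$

*Proof.* Set

$$N=\lceil(r/\sigma)^2\rceil,\qquad a=\sigma/\sqrt N,\qquad s_n^2=2\sigma^2-na^2,\qquad k_0=\lceil\alpha^{-4}\rceil .$$

Start at $x_0=0$ and let $x_{n+1}=x_n+aW_n$. Here $W_n$ comes from Lemma 4 for $f=(\Phi_i-\Psi_i)(\Theta+\cdot)$, at the point $x_n$ and scale $s_n$, with $t=1$ and $k=k_0$. Let $h_n$ be the corresponding vector.

Put $b=a\alpha\sqrt{k_0}$. Then $a\le\alpha b$, $b\le2\alpha\sigma$, and $r/\alpha\le Nb\le4r/\alpha$. Since $s_{n+1}^2+a^2=s_n^2$, inequality (1) gives

$$
\begin{aligned}
\mathbb E[D_{s_{n+1}}(x_{n+1})\mid x_n]
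&\le D_{s_n}(x_n-bh_n)+4a\\
&\le D_{s_n}(x_n)-b\|\nabla D_{s_n}(x_n)\|^2+C\alpha b .
\end{aligned}
$$

The second line uses $\|h_n-\nabla D_{s_n}(x_n)\|\le C\alpha$ and the $(2/\sigma)$-Lipschitz continuity of the gradient. Summing,

$$\frac1N\sum_{n<N}\mathbb E\|\nabla D_{s_n}(x_n)\|^2\le\frac{2r}{Nb}+C\alpha\le C\alpha .$$

Return $(x_n,s_n)$ for a uniformly chosen $n<N$. The martingale part of $x_n$ has second moment at most $Na^2d=\sigma^2d$, and its drift has norm at most $CNb$. The cost is that of $2Nk_0$ evaluations at accuracy of order $\alpha^3\sigma$. □

*Proof of Theorem 7.* Let $\alpha$ be a small constant times $\epsilon^2$. By adding unused coordinates, assume $d\ge\alpha^{-16}$. This costs only a polynomial factor in $1/\epsilon$. Set

$$M=\lceil1/\alpha\rceil,\qquad \gamma=\frac{\delta}{2M},\qquad \sigma=\frac{\alpha\gamma}{\sqrt d},\qquad \tau=\sigma d^{-3/8},\qquad k=\lceil d^{1/4}\rceil .$$

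Then $r=\sigma d^{1/8}$, and the hypotheses of Proposition 5 and Lemma 11 hold. Each procedure costs $\operatorname{poly}(1/\alpha)\,d^{1/4}/(\mu\sigma)$ queries.

Run $K$ blocks of $M$ steps $\theta_n=\theta_{n-1}+w_n$. The first step of each block has $w_n=0$. At step $n$:

1. Let $\Theta$ be uniform on $[\theta_{n-1},\theta_n]$, and obtain $(x,s)$ from Lemma 11.
2. Obtain $g_n$ from Proposition 5 with base point $\Theta+x$ and scale $s$.
3. Within the block, let $w_{n+1}$ be the projection of $w_n-\gamma g_n/\sqrt M$ onto the ball of radius $\gamma$.

Define $\widetilde g_n=\mathbb E_{\Theta,\xi}\nabla F(\Theta+x+s\xi)$. The two results give

$$\mathbb E\|g_n-\widetilde g_n\|\le C\sqrt\alpha,\qquad \mathbb E\big[\|x\|+s\sqrt d\big]\le C\alpha\gamma. \tag{4}$$

Integration along the segment gives $\langle\widetilde g_n,w_n\rangle=F_s(\theta_n+x)-F_s(\theta_{n-1}+x)$. By (4) and Lipschitz continuity,

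$$\mathbb E[F(\theta_n)-F(\theta_{n-1})]\le\mathbb E\langle g_n,w_n\rangle+C\gamma\sqrt\alpha .$$

Step 3 is online gradient descent, whose regret in a block is at most $\gamma\sqrt M$ (Zinkevich, 2003). If $\bar g$ is the block average of the $g_n$, this says

$$\sum_{n\text{ in the block}}\langle g_n,w_n\rangle\le-\gamma M\|\bar g\|+\gamma\sqrt M .$$

Summing over blocks, a uniformly chosen block satisfies $\mathbb E\|\bar g\|\le2\Delta/(K\delta)+C\sqrt\alpha$.

Return the starting point $\theta$ of this block. All its segments lie within $\delta/2$ of $\theta$, so

$$\operatorname{dist}(\widetilde g_n,\partial_\delta F(\theta))\le2\,\mathbb P_\xi(\|x+s\xi\|>\delta/2).$$

By (4) and Markov's inequality, the right side has expectation at most $C\alpha$. Since $\partial_\delta F(\theta)$ is convex,

$$\mathbb E\operatorname{dist}(0,\partial_\delta F(\theta))\le\frac{2\Delta}{K\delta}+C\sqrt\alpha .$$

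Take $K=1+\lceil4\Delta/(\delta\epsilon)\rceil$. Finally, $d^{1/4}/\sigma=d^{3/4}/(\alpha\gamma)$, which gives the stated cost. □

### A.4 Proofs of Theorems 2 and 3

Both theorems use one construction. Fix $r\le\mu\le1$ with $\mu r\ge d^{-1/3}$, and a radius $R\in\{2,d\}$. For a small absolute constant $c_0$, set

$$T=\Big\lfloor\frac{c_0d^{1/3}}{\mu r\log d}\Big\rfloor,\qquad \eta=\frac1{200\mu T},\qquad \rho=5r\log d,$$

$$\kappa=\frac{d^{-1/3}}{100},\qquad \nu=\frac{\eta}{10\sqrt{\log d}},\qquad \beta=d^{-3}.$$

For $c_0$ small and then $d$ large,

$$T\le\frac{c_0d^{2/3}}{\log d},\qquad d^{-2/3}\le\eta\le\frac r{100},\qquad 2\rho\kappa\le\frac\eta2. \tag{5}$$

We consider an algorithm that makes at most $T$ queries.

**Step 1: the random problem.** Let $\bar\theta$ be the projection of $\theta$ onto the ball of radius $R$. Let $\mathcal Y$ be a $\beta$-net of that ball, with $\log|\mathcal Y|=O(d\log d)$. We call its points *anchors*, and call a pair $(y,j)\in\mathcal Y\times[d^3]$ a *tag*.

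The Laplace kernel is positive definite. We can therefore choose, in a finite-dimensional Euclidean space, unit vectors $b_y$ with

$$\langle b_y,b_{y'}\rangle=e^{-\|y-y'\|/r},$$

and orthonormal vectors $e_{y,j}$ orthogonal to all of them. Put

$$a=2\sqrt{\mu r},\qquad p_{y,j}=a\,b_y+e_{y,j},\qquad \bar p_y=d^{-3}\sum_jp_{y,j}.$$

Draw independently:

- a hidden vector $v\sim N(0,I_d/d)$;
- standard Gaussian scalars $(\zeta_y)_{y\in\mathcal Y}$;
- a linear map $U$ into $\mathbb R^m$, with $m=d^8$ and independent $N(0,1/m)$ entries.

Write $z_{y,j}=\langle Up_{y,j},z\rangle$, and let $\operatorname{clip}$ denote clipping to $[-r/20,r/20]$. Define

$$s(\theta)=r+\operatorname{clip}\langle v,\bar\theta\rangle,\qquad \hat s_y=r+\operatorname{clip}(\langle v,y\rangle+\nu\zeta_y)+2\eta .$$

Let $\Lambda(\theta,z)$ be the minimum of the following *pieces*, over all $y$ and all $j\ne j'$:

$$
\begin{aligned}
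\text{gates:}\quad&2\|\bar\theta-y\|+z_{y,j},\\
\text{guards:}\quad&1.2r+2(z_{y,j'}-z_{y,j}),\\
\text{masks:}\quad&\max\{\hat s_y,\ \|\bar\theta-y\|-\rho,\ s(\theta)+\eta\}+z_{y,j'}-z_{y,j}.
\end{aligned}
$$

Each piece is affine in $z$.

With probability $1-o(1)$, we have $0.9\le\|v\|\le1.1$, and $U$ preserves all inner products among the vectors $b_y,p_{y,j},\bar p_y$ to within $\beta$. Indeed, these vectors have norm at most 3. Each pair fails with probability $e^{-\Omega(m\beta^2)}=e^{-\Omega(d^2)}$, and there are $e^{O(d\log d)}$ pairs. Call this event $\mathcal E_1$.

**Step 2: prescribing the robust loss.** Assume $\mathcal E_1$, and define

$$Q(\theta,t)=\max_{\|z\|\le1}\Big\{\min\{t,\Lambda(\theta,z)\}-\frac\mu2\|z\|^2\Big\},\qquad q(t)=t-\frac{t^2}{8r}.$$

We claim that

$$Q(\theta,t)=q(t)+O(d^{-2})\qquad\text{whenever }|t-s(\theta)|\le\eta. \tag{6}$$

Let $y_0$ be an anchor within $\beta$ of $\bar\theta$. Note that $0.9r\le t\le1.1r$ and $t/a\le0.55$.

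For the lower bound, take $z=(t/a)Ub_{y_0}$. It lies in the unit ball, and

$$\big|z_{y,j}-te^{-\|y-y_0\|/r}\big|\le\beta .$$

Since $te^{-u/r}\ge t-2u$ for $u\ge0$, every gate is at least $t-3\beta$. Every guard and mask is at least $t-2\beta$. The quadratic penalty is $t^2/(8r)+O(\beta)$.

For the upper bound, average the gates at $y_0$. This gives $\Lambda(\theta,z)\le2\beta+\tilde a\|z\|$, where $\tilde a^2=a^2+2\beta$. Since $\mu t\le\tilde a^2$,

$$\max_{u\ge0}\Big\{\min\{t,\tilde au\}-\frac\mu2u^2\Big\}=t-\frac{\mu t^2}{2\tilde a^2}=q(t)+O(\beta/\mu).$$

This proves (6).

The function $Q(\theta,\cdot)$ is concave, and $q'\ge0.7$ on the interval in (6). Its chord over $[s(\theta)+\eta/2,\,s(\theta)+\eta]$ therefore has slope at least $1/2$. By concavity, its slope is at least $1/2$ everywhere to the left of that interval. Using (6) again, there is a unique $t(\theta)$ with

$$|t(\theta)-s(\theta)|\le\eta/2,\qquad Q(\theta,t(\theta))=q(s(\theta)).$$

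The functions $Q(\cdot,t)$ and $q\circ s$ are 2-Lipschitz. Thus, if $t(\theta)\ge t(\theta')$,

$$\tfrac12\big(t(\theta)-t(\theta')\big)\le Q(\theta,t(\theta))-Q(\theta,t(\theta'))\le4\|\theta-\theta'\|.$$

So $t(\theta)$ is 8-Lipschitz. We add it as one more piece, called the *cap*.

The hard problem is

$$H(\theta,z)=\min\{t(\theta),\Lambda(\theta,z)\}-\frac\mu2\|z\|^2+A(\theta),\qquad F(\theta)=q(s(\theta))+A(\theta). \tag{7}$$

For Theorem 2, take $A=0$. For Theorem 3, take $\mu=1$, $r=d^{-1/3}$, $R=2$, and

$$A(\theta)=\langle v,\bar\theta\rangle-\operatorname{clip}\langle v,\bar\theta\rangle+6(\|\theta\|-1)_+ .$$

In both cases Assumption 1 holds with $G=20$. The problem has the DRA form with $x_1=0$ and $\lambda=\mu/2$.

Fix an ordering of the pieces. The oracle differentiates the first minimizing piece together with the last two terms of $H$. It returns $u=0$ if the derivative in $\theta$ does not exist. This is a valid oracle: a minimum has the same gradient as an active piece wherever both are differentiable.

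**Step 3: queries are confined to observed tags.** Call a tag *touched* if it appears in a piece already returned by the oracle. Call an anchor touched if one of its tags is. There are at most $2T$ touched tags and at most $T$ touched anchors.

We claim that, with probability $1-o(1)$, the following holds at every query before which the cap has not been returned. There are coefficients $x_{y,j}$, supported on touched tags and bounded by 2 in absolute value, such that for every tag,

$$\Big|z_{y,j}-x_{y,j}-a^2\sum_{y',j'}x_{y',j'}e^{-\|y-y'\|/r}\Big|\le\beta. \tag{8}$$

To prove this, condition on $v$, $(\zeta_y)$ and the algorithm's randomness. Fix any sequence of at most $T$ pieces other than the cap, and feed their answers to the algorithm. Let $V$ be the span of the vectors $p_{y,j}$ occurring in the sequence. The next query $z$ depends on $U$ only through $U|_V$.

Set $x=P_VU^\top z$, and write $x=\sum x_{y,j}p_{y,j}$, so that $x_{y,j}=\langle x,e_{y,j}\rangle$. Except with probability $e^{-\Omega(m)}$, we have $\|U|_V\|\le2$, and hence $\|x\|\le2$. Given $U|_V$, the difference

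$$z_{y,j}-\langle p_{y,j},x\rangle=\langle UP_{V^\perp}p_{y,j},z\rangle$$

is centered Gaussian with variance at most $9/m$. Its absolute value exceeds $\beta$ with probability $e^{-\Omega(d^2)}$.

There are only $e^{O(Td\log d)}=e^{O(d^{5/3})}$ choices of sequence and tag. A union bound proves the claim. Call this event $\mathcal E_2$.

**Step 4: a simulator with little information about $v$.** The simulator knows $U$ and the algorithm's randomness. It accesses $v$ only through the measurements below. In $A$, it keeps only the term that does not involve $v$.

Call a query *open* if every gate and guard is at least $r/2$. If the query is not open, the simulator answers with the first minimizer among the gates and guards. If it is open, the simulator proceeds as follows.

1. If $\bar\theta$ is more than $2\rho$ from every previous *center*, make it a center and measure $\langle v,\bar\theta\rangle$ exactly. Abort instead if this would create more than $8\mu rT$ centers.
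2. For every touched anchor $y$ within $2\rho$ of $\bar\theta$, measure $\langle v,y\rangle+\nu\zeta_y$, unless it has been measured already.
3. Answer with the first minimizer among the gates, the guards and the masks of touched anchors. In each mask, omit $s(\theta)+\eta$ from the maximum. If $\|\bar\theta-y\|>2\rho$, also omit $\hat s_y$.

Each measured anchor is within $4\rho$ of a center. Its measurement is therefore equivalent to a measurement of $\langle v,w\rangle$ with $\|w\|\le4\rho$ and independent noise of variance $\nu^2$.

At every stage, the posterior of $v$ is Gaussian, with mean $\hat v$ and covariance $\Sigma\preceq I_d/d$. A noisy measurement in direction $w$ changes $\hat v$ by a martingale increment with conditional second moment

$$\frac{\|\Sigma w\|^2}{w^\top\Sigma w+\nu^2}\le\frac{\|w\|^2}{d^2\nu^2}.$$

For an exact measurement, the corresponding quantity is at most $1/d$. Since $\rho^2/\nu^2\le Cc_0^2d^{2/3}\log d$, the final posterior mean satisfies

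$$\mathbb E\|\hat v\|^2\le\frac{8\mu rT}{d}+\frac{16\rho^2T}{d^2\nu^2}\le Cc_0\,d^{-2/3}\le\frac{\kappa^2}{400}$$

for small $c_0$. By Doob's inequality, $\|\hat v\|\le\kappa/2$ at all stages with probability at least $0.99$.

If $w$ is determined by the measurements so far, then $\langle v-\hat v,w\rangle$ is conditionally centered Gaussian with variance at most $\|w\|^2/d$. Its absolute value exceeds $\kappa\|w\|/2$ with probability $e^{-\Omega(d^{1/3})}$. The noises in the at most $T$ anchor measurements are independent standard Gaussians.

Consequently, with probability at least $0.98$, the simulated run satisfies

$$|\langle v,w\rangle|\le\kappa\|w\|,\qquad \nu|\zeta_y|<\eta/2. \tag{9}$$

Here $y$ ranges over the measured anchors. The vector $w$ ranges over the projected queries $\bar\theta$, their differences from touched anchors, and the algorithm's output. Call this event $\mathcal E_3$.

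**Step 5: the simulator is correct.** On $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, we show by induction that the real and simulated runs agree and that the cap is never returned. Suppose this holds before the query $(\theta,z)$.

In the case of Theorem 3, (9) gives $|\langle v,\bar\theta\rangle|\le2\kappa<r/20$. Hence the omitted part of $A$ vanishes near $\theta$.

*Suppose the query is not open.* A mask has the form $B+u$, with $B\ge0.95r$, and its corresponding guard is $1.2r+2u$. If the mask is no larger than that guard, then $u\ge B-1.2r$, so $B+u\ge0.7r$. The cap is at least $0.9r$. Since some gate or guard is below $r/2$, no mask or cap is a minimizer. The answers agree.

*Suppose the query is open.* Let $y_0$ be an anchor within $\beta$ of $\bar\theta$, and apply (8) to an untouched tag of $y_0$. The gate of this tag is at least $r/2$. Anchors farther than $\rho$ from $\bar\theta$ have kernel value at most $2d^{-5}$, so their total contribution is at most $\beta$. It follows that

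$$\sum_{\|y-\bar\theta\|\le\rho}\ \sum_j(x_{y,j})_+\ \ge\ \frac{r/2-4\beta}{4\mu r}\ \ge\ \frac1{10\mu}. \tag{10}$$

For any tag $(y,j)$, choose another tag $(y,j')$ that is untouched. By (8),

$$z_{y,j'}-z_{y,j}\le-x_{y,j}+2\beta. \tag{11}$$

The corresponding guard is at least $r/2$, so $x_{y,j}\le0.4r$. By (10), at least $1/(4\mu r)$ touched tags have their anchors within $\rho$ of $\bar\theta$. This holds for every center, and the balls of radius $\rho$ around distinct centers are disjoint. There are thus at most $8\mu rT$ centers, and the simulator does not abort.

For a touched anchor within $2\rho$ of $\bar\theta$, inequalities (5) and (9) give

$$s(\theta)+\eta<\hat s_y<s(\theta)+3\eta. \tag{12}$$

For an anchor farther away, $\|\bar\theta-y\|-\rho>\rho$ strictly dominates the other two terms in its mask. Hence each simulated mask equals the real mask in a neighborhood of $\theta$.

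It remains to exclude the pieces that the simulator ignores. By (10), some tag anchored within $\rho$ of $\bar\theta$ has

$$x_{y,j}\ge\frac1{20\mu T}=10\eta .$$

By (11) and (12), one of its masks is below $s(\theta)-6\eta$. The cap is at least $s(\theta)-\eta/2$. By (8), every mask of an untouched anchor is at least $s(\theta)+\eta-2\beta$. None of these ignored pieces is a minimizer, so the answers agree.

This completes the induction. Averaging over the random problem gives a fixed valid problem on which, with probability at least $0.9$, the algorithm's output $w$ satisfies

$$|\langle v,w\rangle|\le\kappa\|w\|. \tag{13}$$

*Proof of Theorem 2.* Take $r=20\sigma$ and $R=d$. By (7), $F(\theta)=\psi(\langle v,\bar\theta\rangle)$, where $\psi$ is nondecreasing and $\psi'\ge0.73$ on $(-\sigma,\sigma)$. Since $\mathbb P(\sigma\|\xi\|>d)=o(1)$,

$$\nabla F_\sigma(0)=v\,\mathbb E\psi'(\sigma\langle v,\xi\rangle)+o(1).$$

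The leading term has norm at least

$$0.9\cdot0.73\cdot\mathbb P\big(|N(0,1)|<1/1.1\big)>0.41 .$$

By (13), the output lies on a line at angle $\pi/2-o(1)$ to $v$. Its error is therefore at least $0.4$ for large $d$. Finally, $T$ is of order $d^{1/3}/(\mu\sigma\log d)$. □

*Proof of Theorem 3.* Here $T$ is of order $d^{2/3}/\log d$, and

$$F(\theta)=\chi(\langle v,\bar\theta\rangle)+6(\|\theta\|-1)_+,\qquad 0.7\le\chi'\le1\ \text{almost everywhere}.$$

In particular, $F(0)-\inf F\le2\|v\|<3$. Let the output $\theta$ satisfy (13), and consider the gradients of $F$ at almost every point within distance $0.02$ of $\theta$.

If $\|\theta\|\le3/2$, the projection is inactive at these points. Each gradient has inner product with $v/\|v\|$ at least

$$0.7\cdot0.9-6\big(0.02+o(1)\big)\ge\tfrac12 .$$

If $\|\theta\|>3/2$, each gradient has inner product with $\theta/\|\theta\|$ at least $6\cdot0.99-1.1\ge1/2$.

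These inequalities pass to limits and convex combinations. In both cases, every element of $\partial_{1/100}F(\theta)$ has norm at least $1/2$. □

**Remark 1.** The same factor $d^{1/3}$ appears for merely concave inner problems on the unit ball, where one inner solve costs $\Theta(\sigma^{-2})$. Subtracting $\epsilon\sigma\|z\|^2/2$ changes $\nabla F_\sigma$ by at most $\epsilon/2$. Theorem 6 then gives the upper bound $\operatorname{poly}(1/\epsilon)\,d^{1/3}/\sigma^2$. Theorem 2 with $\mu=20\sigma$ matches it up to $\log d$ for $d^{-1/6}\le\sigma\le1/20$.
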